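# Minimum-Norm Shallow ReLU Networks Overfit Like Cubic Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a neural network lose by fitting noisy labels exactly? Joshi, Vardi and Srebro answered this up to constants for minimum-norm two-layer ReLU networks with one input, where the interpolator can be described explicitly. We give an asymptotic description in every fixed dimension $d\ge3$, for uniform inputs on the sphere $\mathbb S^d$, a Lipschitz target and Gaussian noise. At a random test point, the difference between the minimum-norm network and the cubic spline through the same data tends to zero in probability. This spline is what the network learns when its hidden layer is frozen. We deduce the limiting distribution of the prediction error and the exact limit of the $L_1$ risk. The limit is $\Lambda_d$ times the Bayes risk, for a constant $1<\Lambda_d\le1+C/d$ that depends only on the dimension. The $L_p$ risk diverges for $p\ge d$.

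## 1 Introduction

A predictor that fits noisy labels exactly need not be useless. Mallinar et al. (2022) call overfitting *benign* if the risk tends to the Bayes risk, *catastrophic* if it diverges, and *tempered* in between. Their experiments place neural networks in the tempered regime. Joshi, Vardi and Srebro (2023) gave the first proof of this for regression. For minimum-norm two-layer ReLU networks on $[0,1]$, they showed that the $L_p$ risk is tempered when $p<2$ and catastrophic when $p\ge2$.

They offered this as a first step toward the multivariate problem and toward a quantitative account of the risk. Their analysis rests on a feature of one dimension: the interpolator is a linear spline with explicit spikes added (Boursier and Flammarion, 2023). In higher dimensions every neuron bends along a hyperplane that crosses the whole domain. It is not even clear that a prediction depends mainly on nearby data. What function does the network learn?

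We keep their architecture and learning rule, now with $x\in\mathbb R^{d+1}$:
$$f(x)=\sum_{j=1}^m a_j(w_j\cdot x-b_j)_++a_0\cdot x+b_0,$$
$$\hat f_S\in\arg\min_f\ \tfrac12\sum_{j=1}^m\big(a_j^2+|w_j|^2+b_j^2\big)\quad\text{subject to } f(x_i)=y_i\text{ for all }i\le n.\tag{1}$$
The width $m$ is unrestricted.

**Noisy interpolation learning.** The sample $S$ consists of $n$ independent pairs with
$$x\sim\mathrm{Uniform}(\mathbb S^d),\qquad y=f^*(x)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }x.$$
The dimension $d\ge3$, the Lipschitz target $f^*$ and $\sigma>0$ are fixed, and $n\to\infty$. The risk is $\mathcal L_p(f)=\mathbb E_{x,y}|f(x)-y|^p$.

**Cubic splines.** Suppose we freeze an infinitely wide hidden layer, with $w$ uniform on $\mathbb S^d$ and $b$ uniform on $[-1,1]$, and minimize the $\ell_2$ norm of the output weights. The result is the cubic spline
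$$\hat s_S(x)=\sum_i c_i|x-x_i|^3+\text{affine}$$
(Williams et al., 2019; Bach, 2023). This is a kernel method, linear in the labels. Problem (1) is instead an $\ell_1$ problem. It chooses its own neurons and is nonlinear in the labels.

### 1.1 Our Contribution

**The network becomes the spline.** Our main result, Theorem 3, is that at a random test point
$$\hat f_S(x)-\hat s_S(x)\longrightarrow0\quad\text{in probability.}$$
Neither function converges to $f^*$. Both oscillate around it at the scale of the sample spacing, and their oscillations agree. The result holds for every interpolating network whose norm is $1+o(1)$ times the minimum. Along the way we determine that minimum, including its leading constant (Theorem 2).

**The exact cost of overfitting.** The prediction error converges in law to a Gaussian scale mixture defined by a Poisson process in $\mathbb R^d$. Theorems 1 and 4 give
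$$\mathcal L_1(\hat f_S)\longrightarrow\Lambda_d\,\mathcal L_1(f^*),\qquad 1<\Lambda_d\le1+C/d .$$
So overfitting is tempered in each fixed dimension, and its cost vanishes as the dimension grows. Spikes caused by close pairs of inputs still make it catastrophic for $p\ge d$ (Theorem 5).

**Discussion and takeaways.** In this setting, training the hidden layer changes the weights completely but has no limiting effect on how the noise is fitted.

We do not determine the $L_p$ risk for $1<p<d$. In particular, we obtain the exact limit of the square loss only after truncating it at an arbitrary fixed level. The proof uses Gaussian noise and both the symmetry and the curvature of the sphere. We make no claim about flat domains, about $d=2$, or about gradient descent.

**Comparison with related work.** Kornowski et al. (2023) prove tempered overfitting for classification in one dimension and benign overfitting in very high dimension. Harel et al. (2024) prove tempered bounds for threshold networks with binary weights. In fixed dimension, inconsistency is known for kernel interpolation (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023) and for near-minimal Sobolev interpolation (Karhadkar et al., 2026). These are lower bounds, and they do not cover (1). Li et al. (2026) bound the error of multivariate minimum-norm networks on noiseless data.

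Sharp results for $\ell_1$ interpolation are available for Gaussian features (Wang et al., 2022). Kur and Bizeul (2026) treat 2-uniformly convex norms. The closest work in spirit is that of Barzilai and Shamir (2026). They show that for $p>1$ and high-dimensional features with independent coordinates, the dual of $\ell_p$ interpolation is nearly Euclidean. They also show that this can fail for $\ell_1$. Our norm is $\ell_1$, and all our features are functions of a single point of $\mathbb S^d$. We know of no earlier identification of the limiting predictor or the limiting risk of (1) in a fixed dimension above one.

## 2 Review: Min-Norm ReLU Networks and Cubic Splines

We write $dx$, $dw$ and $\mathrm{vol}$ for the uniform probability measure on $\mathbb S^d$. Let $U=\mathbb S^d\times[-1,1]$ with $du=dw\,db$. For $u=(w,b)$ put $\phi_u(x)=(w\cdot x-b)_+$.

A *network* is a function $f=\text{affine}+\int_U\phi_u\,d\mu(u)$ on the sphere. Its *mass* is the total variation $\|\mu\|$, and its *cost* is $\int\sqrt{1+b^2}\,d|\mu|$. By rescaling neurons and applying Carathéodory's theorem, the least cost of an interpolating network is attained and equals the value of (1).

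For $g\in C_c^\infty(\mathbb R^{d+1})$, Fourier inversion in polar coordinates represents $g$ on the sphere as a network with density
$$\gamma_g(w,b)=-c\int_{\mathbb R}|r|^{d+2}\hat g(rw)e^{irb}\,dr\tag{2}$$
(Ongie et al., 2020). Define its *energy* by
$$\|g\|^2=\int_{\mathbb S^d\times\mathbb R}\gamma_g^2=c'\int|\xi|^{d+4}|\hat g(\xi)|^2d\xi .$$
This network has cost at most $2\|g\|$.

Completing in this seminorm and adding the affine functions gives the space $\mathcal H$ of Duchon (1977), which is a Hilbert space modulo affine functions. We use the following standard facts.

- $\|g(\cdot/r)\|^2=r^{-3}\|g\|^2$, and $\nabla g$ is $\frac12$-Hölder with constant $C\|g\|$.
- A *stencil* is a finite sum $\omega=\sum_j\omega_j\delta_{x_j}$ that annihilates affine functions. For a stencil on the sphere, the dual norm is
$$\|\omega\|_*^2=\int_U\omega(\phi_u)^2du=c''\sum_{j,k}\omega_j\omega_k|x_j-x_k|^3.\tag{3}$$
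- If no point lies in more than $M$ of the supports of the $g_i$, then
$$\Big\|\sum_i g_i\Big\|^2\le2M\sum_i\|g_i\|^2.\tag{4}$$
This is Cauchy–Schwarz in the Sobolev or Gagliardo form of the seminorm.

For a locally finite set $Y$ and $x\notin Y$, let
$$q(x,Y)=\min\{\|g\|^2:\ g(x)=1,\ g|_Y=0\}.$$
We call the minimizer $\ell_{x,Y}$ the *cardinal function*. For a set of inputs $X$ put $\ell_i=\ell_{x_i,X\setminus x_i}$. The cubic spline $\hat s_S=\sum_iy_i\ell_i$ is the interpolator of least energy. It is orthogonal to every function that vanishes on $X$.

## 3 Warm up: overfitting in cubic-spline interpolation

Let $h=(\mathrm{area}(\mathbb S^d)/n)^{1/d}$. After magnification by $1/h$, the inputs near any point look like a unit-rate Poisson process $\Pi$ on $\mathbb R^d\subset\mathbb R^{d+1}$. Define
$$Q=q(0,\Pi),\qquad \bar Q=\mathbb EQ,\qquad W=\sum_{z\in\Pi}\ell_{z,\Pi\setminus z}(0)^2,\qquad\Lambda_d=\mathbb E\sqrt{1+W}.$$
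Thus $W$ is the conditional variance at the origin of the spline through unit noise on $\Pi$. We will see that $0<\bar Q<\infty$. Let $Z\sim\mathcal N(0,1)$ be independent of $W$.

**Theorem 1.** *For every bounded continuous $\psi$,*
$$\int\psi(\hat s_S-f^*)\,dx\longrightarrow\mathbb E\,\psi(\sigma\sqrt W Z)\quad\text{in probability.}$$
*Moreover, $1<\Lambda_d\le1+C/d$ for an absolute constant $C$, and $\mathbb P(W\ge T^2)\ge c_dT^{-d}$ for all $T\ge1$.*

The heavy tail has the same cause as the spikes of Joshi et al. Two inputs at distance $h/T$ force a slope of order $T/h$, and about a $T^{-d}$ fraction of the inputs have such a neighbor. The proof is in Appendix B.

## 4 Min-norm interpolation with random data

From now on, $\hat f_S$ is any interpolating network whose cost divided by the minimum tends to 1 in probability.

### 4.1 Characterizing the min-norm interpolator

Put
$$\mathcal E=\bar Q\,nh^{-3},\qquad \frac1\kappa=\int_{-1}^1(1-b^2)^{\frac{d+1}2}db,\qquad \beta_n=\sqrt{2\log(1/h)},\qquad N=\frac{\sqrt{\mathcal E/\kappa}}{\beta_n}.$$
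Then $N$ has order $n^{(d+3)/(2d)}/\sqrt{\log n}$.

**Theorem 2.** *The value of (1), divided by $\sigma N$, tends to 1 in probability.*

To see why, take pure noise of unit variance. The spline has energy about $\mathcal E$. Its density $\Gamma$ is a Gaussian field on $U$, with correlation length $h$ and largest variance about $\kappa\mathcal E$. Every interpolating network satisfies $\int\Gamma\,d\mu\approx\mathcal E$, so a cheap network puts its mass where $|\Gamma|$ is large. It must also spread this mass over about $n$ neurons.

Since $U$ has one more dimension than the sphere, it contains about $n/h$ distinguishable neurons. The best $n$ of them lie $\beta_n$ standard deviations from zero. The required mass is therefore $\mathcal E/(\beta_n\sqrt{\kappa\mathcal E})=N$. Appendix C gives the proof.

**Theorem 3.** *For every $\gamma>0$,*
$$\mathrm{vol}\{x:\ |\hat f_S(x)-\hat s_S(x)|>\gamma\}\longrightarrow0\quad\text{in probability.}$$

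The idea is to find a test set inside the training set. Call a training point *free* if the spline through the other points predicts its label to within $\zeta$. We resample about $\zeta n$ free points. Each one changes the energy by a relative amount $\zeta^2/n$, so together they perturb $\Gamma$ by a field of relative variance $\zeta^3$.

The resampled data therefore reveal where the mass of $\hat f_S$ lies, up to a list of $n^{1+O(\zeta^3)}$ neurons. Networks on this list can be described accurately with far fewer than $\zeta n$ bits. Hence the original free points can serve as a test set for them. On those points the network equals the label, and the label nearly equals the spline. Appendix D gives the proof.

### 4.2 Tempered overfitting: the exact limit

**Theorem 4.** *For every continuous $\psi$ of at most linear growth,*
$$\int\psi(\hat f_S-f^*)\,dx\longrightarrow\mathbb E\,\psi(\sigma\sqrt WZ)\quad\text{in probability.}$$
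*In particular, $\mathcal L_1(\hat f_S)\to\Lambda_d\,\mathcal L_1(f^*)$ in probability.*

For bounded $\psi$ this follows from Theorems 1 and 3. To allow linear growth, we show in Appendix E that sets of small measure carry little of the $L_1$ error.

### 4.3 Catastrophic overfitting for $L_p$ with $p\ge d$

**Theorem 5.** *For every $p\ge d$, $\mathcal L_p(\hat f_S)\to\infty$ in probability.*

*Proof.* By Jensen's inequality, $\mathcal L_p(\hat f_S)\ge\int\min(|\hat f_S-f^*|,M)^p\,dx$ for every $M$. By Theorem 4 the right side tends to $\mathbb E\min(\sigma\sqrt W|Z|,M)^p$. This is unbounded in $M$ by the tail bound in Theorem 1. ∎

Our upper bounds concern the cost, and our lower bounds concern the mass. Theorems 2–5 therefore also hold when the biases are not penalized.

## A Local structure of the spline

**Conventions.** Constants may depend on $d$. We write $A\lessapprox B$ if $A\le B(\log n)^{O(1)}$ when all parameters other than $n$ are fixed. "Whp" means with probability tending to one, and $\varphi$ is the standard Gaussian density.

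By scaling we take $\sigma=1$. Lemma A.5 reduces all the theorems to $f^*=0$, which we assume everywhere else. We write $s$ for the spline.

The *Poisson sample* consists of the first $\mathrm{Poisson}(\bar n)$ terms of the i.i.d. sequence defining $S$, where $\bar n=n-n^{2/3}$. Whp it is contained in $S$. Lemmas A.2–A.4 apply to both samples.

**Slabs.** Let $\Sigma_u(r)=\{x:|w\cdot x-b|\le r\}$ and $\Delta(u,u')=\min_\pm|u\pm u'|$. Two-dimensional projections of $\mathrm{vol}$ have bounded density. Two slabs that meet and have $\Delta\ge Cr$ make an angle at least $c\Delta$. Hence
$$\mathrm{vol}\,\Sigma_u(r)\le Cr,\qquad \mathrm{vol}\big(\Sigma_u(r)\cap\Sigma_{u'}(r)\big)\le Cr^2/\Delta(u,u').\tag{5}$$
Since $nh^2\gg\log n$, the relative VC inequality shows that whp (5) also holds for the empirical measure, for all $u,u'$ and all $r\ge h$. For fixed $L$, whp every ball of radius $Lh$ contains at most $\log n$ inputs.

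**Rescaling.** Let $T_x$ move $x$ to the origin, rotate the outer normal at $x$ to the last axis, and dilate by $1/h$. Points $z=(z_\parallel,z_\perp)$ of $T_x\mathbb S^d$ satisfy $z_\perp=-h|z|^2/2$. The other inputs, seen from a fixed point or from a typical input, converge in law to $\Pi$. By Skorokhod's theorem we may take this convergence to be almost sure, point by point on bounded sets.

Fix a smooth cutoff $\chi$ supported in the unit ball and equal to 1 near 0. In the coordinates $T_{x_i}$, let $z_1$ be the nearest other input, and let $r_1\le r_2$ be the two smallest distances to other inputs. The *dipole*
$$\chi\big(z/\min(r_2,1)\big)\,\big(1-z\cdot z_1/r_1^2\big)$$
equals 1 at the origin and vanishes at all other inputs. Its energy is at most $CD_i$, where
$$D_i=\min(r_1,1)^{-2}\min(r_2,1)^{-1},\qquad \mathbb ED_i^{5/4}\le C.\tag{6}$$
The moment bound holds because $d\ge3$, the density of $r_1$ is at most $Cr_1^{d-1}$, and that of $(r_1,r_2)$ is at most $C(r_1r_2)^{d-1}$. The same argument gives $\bar Q<\infty$. Also $Q>0$ almost surely, since no affine function equals 1 at the origin and vanishes on $\Pi$.

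For $0<\lambda\le1$ define
$$m_\lambda(a)=\lambda\big(1-a^2+a^2/\lambda^2\big)^{\frac{d+4}2},\qquad\|G\|_\lambda^2=\int m_\lambda(w_\perp)\,\gamma_G(w,b)^2\,dw\,db.$$
This seminorm is equivalent to $\|\cdot\|$, and equals it when $\lambda=1$. A change of variables in the Fourier integral gives the first identity below. The substitution $b=\lambda r$ gives the second.
$$\|G(z_\parallel,\lambda z_\perp)\|_\lambda=\|G\|,\qquad \lim_{\lambda\to0}\int_{-1}^1\frac{1+b^2}{m_\lambda(b)}\,db=\int_{\mathbb R}(1+r^2)^{-\frac{d+4}2}dr=\frac1\kappa.\tag{7}$$

**Lemma A.1.** *Let $P\subset\mathbb R^d\setminus\{0\}$ be infinite, locally finite, and contained in no hyperplane or sphere. Let $x_n$ and the finite sets $Y_n$ lie on $\mathbb S^d$, with $T_{x_n}Y_n\to P$.*

*(a) Given $\eta>0$ and $\lambda$, there is $L$ with the following property. For large $n$, some smooth $G$ supported in $B(0,L)$, with $\|G\|_{C^{d+5}}\le L$, equals 1 at 0, vanishes on $T_{x_n}Y_n$, and has $\|G\|_\lambda^2\le q(0,P)+\eta$.*

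*(b) $h^3q(x_n,Y_n)\to q(0,P)$. If $x_n'\in\mathbb S^d$ and $T_{x_n}x_n'\to z$, then $\ell_{x_n,Y_n}(x_n')\to\ell_{0,P}(z)$.*

*Proof.* (a) Let $\ell=\ell_{0,P}$. For $R\ge1$, the functions $R^{-3/2}\ell(R\,\cdot)$ have constant energy and, by the Hölder bound, are uniformly bounded on $B(0,2)$. They are therefore bounded in $H^{(d+4)/2}(B(0,2))$. It follows that $\chi(\cdot/R)\ell$ is bounded in $\mathcal H$, and so converges weakly to $\ell$.

By Mazur's lemma, convex combinations of these functions converge strongly. They have compact support and the correct values on $P\cup\{0\}$. Mollify one of them and stretch it as in (7). For large $n$, its values on $T_{x_n}Y_n\cup\{0\}$ are wrong at boundedly many separated points, by arbitrarily small amounts. Correct these with small multiples of a fixed bump.

(b) The upper bound follows from (a). Split the rescaled cardinal function into its first-order Taylor polynomial at 0 and a remainder $\tilde g_n$. On the rescaled sphere it equals
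$$\tilde g_n(z)+1+a_n\cdot z_\parallel-c_n|z|^2,\qquad|\tilde g_n(z)|\le C|z|^{3/2}.$$
It vanishes on $T_{x_n}Y_n$, so the assumption on $P$ makes $(a_n,c_n)$ bounded. Along a subsequence, $(a_n,c_n)\to(a,c)$, and $\tilde g_n\to\tilde g$ weakly and locally uniformly.

The limit vanishes on the unbounded set $P$, which forces $c=0$. Thus $\tilde g+1+a\cdot z_\parallel$ is admissible for $q(0,P)$. Lower semicontinuity gives the lower bound and shows that this function is a minimizer. Two minimizers differ by an affine function vanishing on $P$, so they agree on $\mathbb R^d$. ∎

**Lemma A.2.** *Given $\eta,\lambda\in(0,1]$, there are $L$ and smooth functions $g_i=G_i\circ T_{x_i}$, determined by the inputs, with $g_i(x_j)=\delta_{ij}$. Each $G_i$ is supported in $B(0,L)$, is either the dipole or has $C^{d+5}$ norm at most $L$, and satisfies $\|G_i\|^2\le C_\lambda D_i$. Moreover,*
$$\mathbb E\sum_i\|G_i\|_\lambda^2\le(\bar Q+\eta+o(1))\,n.$$

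*Proof.* Minimize $\|G\|_\lambda^2$ to within $\eta/2$ over the dipole and the functions with the stated support, smoothness and values. By Lemma A.1(a), the limit superior as $n\to\infty$ and then $L\to\infty$ is at most $Q+\eta/2$. Comparison with the dipole and (6) give uniform integrability. ∎

Say that $x$ is *$L$-covered* by $Y$ if there is a stencil
$$\omega_x=\delta_x-\sum_jc_j(x)\delta_{x_j},\qquad x_j\in Y\cap B(x,Lh),\qquad\sum_j|c_j(x)|\le C_0,$$
that annihilates all polynomials of degree at most $d+3$. Here $C_0$ is a sufficiently large constant.

**Lemma A.3.** *Let $Y$ be a uniform sample of at least $n/3$ points, or a Poisson sample of at least that intensity. For $1\le L\le\log n$, a given $x$ fails to be $L$-covered with probability at most $Ce^{-cL^d}$. Whp every $x$ is $(\log n)$-covered.*

*For any finite $Y\subset\mathbb S^d$ and any $g\in\mathcal H$ vanishing on $Y$,*
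$$\int_{\{x\ L\text{-covered by }Y\}}g^2\,dx\le C_Lh^{d+3}\|g\|^2.\tag{8}$$

*Proof.* In stereographic coordinates centered at $x$, the polynomials in question have the form $p(z)/(1+|z|^2)^{d+3}$ with $\deg p\le2d+6$. Fix finitely many small balls in $B(0,1/2)$ such that any choice of one point from each gives bounded Lagrange weights for this degree. Then $x$ is covered whenever each ball, scaled by $Lh$, contains a point of $Y$. This proves the first two claims.

By (3) and Taylor's theorem,
$$|\langle\omega_x,\omega_{x'}\rangle_*|\le C_Lh^3(1+|x-x'|/h)^{-d-1}.$$
Since $g(x)=\omega_x(g)$, Schur's test gives (8). ∎

**Cells.** Take an independent Poisson process of *centers* on the sphere, with intensity $(h\log n)^{-d}$, and put $H=h\log^2n$. A *cell* $\Omega$ is the part of the Voronoi cell of a center that lies within distance $H$ of it. For fixed $x$ and $L$, whp the $Lh$-neighborhood of $x$ lies in a single cell.

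Let $s_\Omega$ be the spline through the data in $\Omega$. If there are too few points for uniqueness, take the affine interpolator with the smallest coefficient vector. Let $\bar s$ equal $s_\Omega$ on each cell $\Omega$, and zero elsewhere.

**Lemma A.4.** *(a) Both $\mathbb E\|s\|^2$ and $\mathbb E\sum_\Omega\|s_\Omega\|^2$ equal $(1+o(1))\mathcal E$.*

*(b) At a uniform point $x$, $\bar s(x)-s(x)\to0$ in probability. Also, $\sum_{|x_i-x|>Lh}\ell_i(x)^2\to0$ in probability as $n\to\infty$ and then $L\to\infty$.*

*Proof.* (a) The conditional mean of $\|s\|^2$ is $\sum_iq(x_i,X\setminus x_i)$, and likewise in each cell. Apply Lemma A.1(b) and (6).

(b) Take $g_i$ from Lemma A.2 with $\lambda=1$, and put $g=\sum_iy_ig_i$. Orthogonality gives
$$\mathbb E\|g-s\|^2=\mathbb E\sum_i\|g_i-\ell_i\|^2=\mathbb E\sum_i\big(\|g_i\|^2-\|\ell_i\|^2\big)\le(\eta+o(1))nh^{-3}.$$
The same bound holds for $\mathbb E\sum_\Omega\|\sum_{x_i\in\Omega}y_ig_i-s_\Omega\|^2$. Apply (8), first choosing the covering radius large and then $\eta$ small. The quantities $g(x)-s(x)$, $g(x)-\bar s(x)$ and $\sum_i(g_i(x)-\ell_i(x))^2$ are then arbitrarily small in probability. Since $g_i(x)=0$ when $|x-x_i|>Lh$, both claims follow. ∎

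**Lemma A.5.** *There is a smooth $f_0$ that agrees with $f^*$ on $X$ and satisfies $\|f_0\|/N\to0$ and $\int|f_0-f^*|\,dx\to0$ in probability.*

*Proof.* Extend $f^*$ to a compactly supported Lipschitz function and mollify it at scale $n^{-a}$, where $a=1/(d+4)$. The result has energy $O(n)$ and uniform error $O(n^{-a})$. Correct its values on $X$ with dipoles. By (4) and (6), the correction has energy $O_{\mathbb P}(n^{-2a}\mathcal E\log n)$ and $L_1$ norm $O_{\mathbb P}(n^{-a})$. ∎

Subtracting $f_0$ changes the cost of a network by $o(N)$ and turns the labels into pure noise. By (8), the spline through the values of $f^*$ differs from $f_0$ by $o(1)$ in measure. This justifies taking $f^*=0$.

## B Proof of Theorem 1

**The limit law.** Given the inputs, $s(x)$ is centered Gaussian with variance $W_n=\sum_i\ell_i(x)^2$. By Lemma A.1(b), the coefficients $\ell_i(x)$ of the inputs within $Lh$ of $x$ converge in law to their Poisson counterparts, jointly with $h^3q(x,X)$. By Lemma A.4(b), the remaining coefficients are negligible as $L\to\infty$. Hence $W<\infty$ almost surely, and
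$$\big(h^3q(x,X),W_n\big)\Rightarrow(Q,W),\qquad s(x)\Rightarrow\sqrt WZ.$$
The configurations near two distinct points converge to independent copies of $\Pi$, so the two limits are independent. The mean of $\int\psi(s)\,dx$ therefore converges to the claimed value, and its variance tends to zero.

**The tail.** Let $r$ be small. Consider the points $z\in\Pi$ whose nearest neighbor is at a distance in $[r,2r]$ and whose second neighbor is farther than 1. They have intensity at least $cr^d$.

The cardinal function of such a point has seminorm at most $C/r$, by comparison with the dipole. Somewhere between the two points, its derivative along the line joining them is at least $1/(2r)$ in absolute value. By the Hölder bound, this directional derivative keeps its sign and stays above $1/(4r)$ in absolute value on a ball $B(z,c')$, with $c'<1/2$ fixed. So the cardinal function exceeds $c''/r$ in absolute value on half of this ball.

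No point lies in more than two of these balls. Stationarity gives $\mathbb P(\sqrt W\ge c''/r)\ge cr^d$. In particular $\Lambda_d>1$.

**The bound on $\Lambda_d$.** Let $\mathcal E_n=\mathbb E\|s\|^2$ for $n$ i.i.d. points. Adding a point $(x,y)$ increases the energy by $q(x,X)(y-s(x))^2$. Thus $\mathcal E_{n+1}-\mathcal E_n=\mathbb E[q(x,X)(1+W_n)]$, and Fatou's lemma gives
$$\liminf_n h^3(\mathcal E_{n+1}-\mathcal E_n)\ge\mathbb E[Q(1+W)].$$
Sum over $n$, using $h^{-3}\propto n^{3/d}$ and Lemma A.4(a), to obtain $\mathbb E[Q(1+W)]\le(1+3/d)\bar Q$. By Cauchy–Schwarz,
$$\Lambda_d^2\le(1+3/d)\,\mathbb E[\bar Q/Q].\tag{9}$$

The union of $k$ independent copies of $\Pi$ has the law of $k^{-1/d}\Pi$, and $q$ increases when points are added. So for independent copies $Q_j$ of $Q$, the maximum $\max_{j\le k}Q_j$ is stochastically dominated by $k^{3/d}Q$. Taking $k=2$ gives
$$\mathbb E(\bar Q-Q)_+\le\tfrac12\mathbb E|Q_1-Q_2|\le(2^{3/d}-1)\bar Q\le3\bar Q/d.$$
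Hence $p_0=\mathbb P(Q\le\bar Q/2)$ is at most $6/d$, and it is always less than 1. For general $k$ we get $\mathbb P(Q\le k^{-3/d}\bar Q/2)\le p_0^k$. Therefore
$$\mathbb E[\bar Q/Q]\le1+6/d+2\sum_{k\ge1}(k+1)p_0^k\le1+C/d$$
with an absolute constant $C$. Substitute this in (9). ∎

## C Proof of Theorem 2

### C.1 Upper bound

We start from a smooth interpolator, move its mass to the peaks of its density, and repair the resulting error.

Fix small $\eta$ and $\lambda$, and take $g_i$ from Lemma A.2. Let $I$ index the inputs with no neighbor within $h/\log^2n$. By (6) and Hölder's inequality,
$$\mathbb E\Big\|\sum_{i\notin I}y_ig_i\Big\|^2\le C_\lambda\mathcal E(\log n)^{-6/5}=o(N^2).$$
It therefore suffices to reproduce the values of $\sum_{i\in I}y_ig_i$ on $X$. We condition on inputs that satisfy the counting bounds in Appendix A.

For $i\in I$ put $\gamma_i=\gamma_{g_i}$. Integrating (2) by parts twice gives
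$$|\gamma_i(u)|\lessapprox h^{-2}\big(1+|w\cdot x_i-b|/h\big)^{-2}.\tag{10}$$
The Gaussian field $\Gamma=\sum_{i\in I}y_i\gamma_i$ on $U$ has covariance $K(u,u')=\sum_{i\in I}\gamma_i(u)\gamma_i(u')$ and variance $v(u)=K(u,u)$.

Let $a=\eta/(6d+6)$, and call $u,u'$ *far* if $\Delta(u,u')\ge h^{1-3a}$. Then
$$v\lessapprox\mathcal E,\qquad |K(u,u')|\lessapprox h^a\mathcal E\ \text{ for far pairs},\qquad\|K\|_{\rm HS}\lessapprox\sqrt n\,h^{-3}.\tag{11}$$
The first bound follows from (5) and (10). For the second, at most $Cnh^{1+a}$ inputs lie in both slabs of half-width $h^{1-a}$, and every other input gains a factor $h^{2a}$ from (10). For the third, $K$ has rank at most $n$, and its operator norm is $\lessapprox h^{-3}$ by (4).

Put $\beta=(1-\eta)\beta_n$ and
$$F(z)=\frac{\operatorname{sign}(z)\,\mathbf 1\{|z|>\beta\}}{2\varphi(\beta)}.$$
Then $\mathbb E[ZF(Z)]=1$, $\mathbb E|F(Z)|\le1/\beta$ and $\mathbb EF(Z)^2\le Ce^{\beta^2/2}$. Define $\tilde\Gamma=\sqrt v\,F(\Gamma/\sqrt v)$ where $v\ge\mathcal E/\log^2n$, and $\tilde\Gamma=\Gamma$ elsewhere.

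Let $P$ be the orthogonal projection of $L_2(U)$ onto the span of the $n$ functions $u\mapsto\phi_u(x_i)$. The density $\tilde\Gamma-P(\tilde\Gamma-\Gamma)$ gives the same values on $X$ as $\Gamma$. We bound the cost of its two terms.

*The correction.* Let $K'$ be the covariance of $\tilde\Gamma-\Gamma$, and let $c_k$ be the normalized Hermite coefficients of $F$. The function $F(z)-z$ contains only degrees $k\ge3$. Gaussian hypercontractivity gives
$$\sum_kc_k^2\beta^{-2k}\le\|F\|_{1+\beta^{-2}}^2\le C.$$
Hence $|\sum_{k\ge3}c_k^2\rho^k|\le C\beta^6|\rho|^3$ for every correlation $|\rho|\le\beta^{-2}$. By (11), $|K'|\lessapprox h^{2a}|K|$ on far pairs. On the other pairs, $|K'|\lessapprox\mathcal Ee^{\beta^2/2}$. Splitting $K'$ accordingly,
$$\begin{aligned}\mathbb E\|P(\tilde\Gamma-\Gamma)\|_2^2=\operatorname{tr}(PK')&\le n\|K'_{\rm near}\|_{\rm op}+\sqrt n\,\|K'_{\rm far}\|_{\rm HS}\\&\lessapprox n\mathcal Ee^{\beta^2/2}h^{(d+1)(1-3a)}+h^{2a}\mathcal E\\&\lessapprox(h^{\eta/2}+h^{2a})\,\mathcal E.\end{aligned}$$
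So the correction has expected cost $o(N)$.

*The main term.* The expected cost of $\tilde\Gamma$ is at most $\beta^{-1}\int_U\sqrt{(1+b^2)v}\,du+o(N)$. By Cauchy–Schwarz,
$$\Big(\int_U\sqrt{(1+b^2)v}\,du\Big)^2\le\int_{-1}^1\frac{1+b^2}{m_\lambda(b)}\,db\ \cdot\ \sum_{i\in I}\int_U m_\lambda(b)\gamma_i^2\,du.$$
By (10), replacing $m_\lambda(b)$ by $m_\lambda(w\cdot x_i)$ changes the sum by $\lessapprox nh^{-2}$. After this replacement the sum is at most $h^{-3}\sum_i\|G_i\|_\lambda^2$.

Average over the inputs, apply Lemma A.2 and (7), and let $\eta,\lambda\to0$. On an event of probability $1-o(1)$, the minimum cost then has expectation at most $(1+o(1))N$. Theorem 2 will follow once we show that the minimum is at least $(1-o(1))N$ whp.

### C.2 Lower bound

We work with the Poisson sample. Put
$$\tau=\beta_n\sqrt{\kappa\mathcal E}=\mathcal E/N.$$

Let $\mathcal V$ be an $n^{-3}$-net of $U$ of polynomial size. Let $\mathcal U\subset\mathcal V$ be an $\epsilon_nh$-net of size $nh^{-1-o(1)}$, where $\epsilon_n=e^{-\sqrt{\log n}}$. Let $\pi$ be the nearest-point map to $\mathcal U$.

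Rounding the neurons of a network of mass at most $2N$ to $\mathcal V$ changes its values by less than $1/n$. In the rest of the paper we make this rounding, and *interpolating* means fitting each label to within $1/n$.

For a cell $\Omega$, let $A_\Omega$ be the Gram matrix in $\mathcal H$ of the cardinal functions of its inputs. The stencil with coefficients $A_\Omega y_\Omega$ represents $\langle s_\Omega,\cdot\rangle$. Call $\Omega$ *active* if each of the following is at most $\log^{3d}n$:

- the quantity $h^3\operatorname{tr}A_\Omega$;
- the number of inputs in $\Omega$;
- the number of centers within $H$ of its center.

For the cell of a typical input, these have mean $O(\log^{2d}n)$, by (6) and Hölder's inequality. That cell is therefore active whp. By (6), the inactive cells have total expected energy $o(\mathcal E)$.

Let $\alpha_\Omega$ be the stencil above when $\Omega$ is active, and zero otherwise. Let $A$ be the block-diagonal matrix formed by the active $A_\Omega$, so that $\|A\|\lessapprox h^{-3}$. From here on we write
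$$\mathbf v_u=A\,\phi_u(X),\qquad\Gamma(u)=\langle y,\mathbf v_u\rangle=\sum_\Omega\alpha_\Omega(\phi_u).$$
A cell contributes only if its center lies in $\Sigma_u(H)$. There are $\lessapprox h^{1-d}$ such active cells, so
$$|\mathbf v_u-\mathbf v_{\pi u}|\lessapprox\epsilon_n\sqrt{\mathcal E}.\tag{12}$$

**Lemma C.1.** *If a stencil $\omega$ on the sphere is supported within $H$ of a point $x_0\in\mathbb S^d$, then, uniformly in $|b|\le1$,*
$$\int\omega(\phi_{w,b})^2\,dw=\kappa(1-b^2)^{\frac{d+1}2}\|\omega\|_*^2+O\big(H^{7/2}\|\omega\|_1^2\big).$$

*Proof.* Write $w=ax_0+\sqrt{1-a^2}\,e$, where $e$ is a uniform unit tangent vector. The density $\varrho(a)\propto(1-a^2)_+^{(d-2)/2}$ of $a$ is $\frac12$-Hölder. The integrand vanishes unless $|a-b|\le H$. In that range,
$$w\cdot x_j-b=a-b+\sqrt{1-b^2}\,e\cdot x_j+O(H^{3/2}).$$
Up to the stated error, the integral is therefore $\varrho(b)(1-b^2)^{3/2}J$, where
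$$J=\mathbb E_e\int_{\mathbb R}\Big(\sum_j\omega_j(r+e\cdot x_j)_+\Big)^2dr.$$
Integrating over $b$ and using (3) identifies $J$. ∎

The next lemma is stated for two samples because Appendix D needs this form. A *cellwise coupling* is a pair $(\mathcal S_0,\mathcal S_1)$ of Poisson samples, each independent of the centers, with the following properties given the centers:

- the restrictions of the pair to different cells are independent;
- the law of each restriction depends only on the cell, and does so equivariantly under rotations;
- this law is unchanged when all labels in the cell are negated.

Superscripts indicate the sample. The case $\mathcal S_0=\mathcal S_1$ is allowed.

**Lemma C.2.** *(a) Whp, $y^\top Ay=(1+o(1))\mathcal E$, and $|\mathbf v_u|^2\le(1+o(1))\kappa\mathcal E$ for all $u\in\mathcal V$.*

*(b) For a cellwise coupling, let $\omega_\Omega$ be one of the families $\alpha^0_\Omega$, $\alpha_\Omega^1$ or $2\alpha_\Omega^1-\alpha_\Omega^0$. Suppose that $\mathbb E\sum_\Omega\|\omega_\Omega\|_*^2\le(V+o(1))\mathcal E$. Then for fixed $a>0$, whp*
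$$\#\Big\{u\in\mathcal U:\ \Big|\sum_\Omega\omega_\Omega(\phi_u)\Big|\ge a\tau\Big\}\le nh^{a^2/V-1-o(1)}.$$

*Proof.* Rotation invariance and Lemma C.1 give $\mathbb E\sum_\Omega\omega_\Omega(\phi_u)^2\le(V+o(1))\kappa\mathcal E$, uniformly in $u$.

Partition the sphere into boxes of diameter at most $H$ and measure at least $cH^d$. Group the terms of the sum by the box containing the center. Only $O(H^{1-d})$ boxes contribute. By the definition of an active cell, each box contributes a variable whose $L_k$ norm is $\lessapprox h^{-4}$, for every fixed $k$.

The boxes split into boundedly many classes with mutual distances above $6H$, and the variables in each class are independent. Rosenthal's inequality bounds the $L_k$ norm of the centered sum by $\lessapprox h^{-4-(d-1)/2}$. This is smaller than $\mathcal E$ by a power of $n$. Taking $k$ large, we find that whp
$$\sum_\Omega\omega_\Omega(\phi_u)^2\le(V+o(1))\kappa\mathcal E\quad\text{for all }u\in\mathcal V.\tag{13}$$
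The same argument applies to $|\mathbf v_u|^2=\sum_\Omega\mathbb E_y\,\alpha_\Omega(\phi_u)^2$. Summing over all boxes, it also applies to $y^\top Ay$, whose mean is given by Lemma A.4(a). This proves (a).

Multiplying the $\omega_\Omega$ by independent random signs preserves their joint law. By Hoeffding's inequality, the probability that (13) holds and $|\sum_\Omega\omega_\Omega(\phi_u)|\ge a\tau$ is at most $2h^{a^2/V-o(1)}$. Markov's inequality gives (b). ∎

**Lemma C.3.** *Fix $\eta,c\in(0,1)$. Whp, every interpolating network of mass at most $2N$ and every $E\subset\mathcal U$ with $|E|\le n^{1-c}$ satisfy*
$$|\mu|\{u:\pi u\notin E\}\ge(1-2\eta)N.$$

*Proof.* We use a device from discrepancy theory (Gluskin, 1989; Rothvoss, 2017). Condition on the inputs and centers. Let $K_E$ be the set of vectors $y'$ such that
$$\begin{aligned}|\langle y',\mathbf v_u\rangle|&\le(1+\eta)\tau&&(u\in\mathcal U),\\ |\langle y',\mathbf v_u\rangle|&\le\sqrt{\kappa\mathcal E}&&(u\in E),\\ |\langle y',\mathbf v_u-\mathbf v_{\pi u}\rangle|&\le\sqrt{\kappa\mathcal E}&&(u\in\mathcal V).\end{aligned}$$
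Šidák's lemma says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Lemma C.2(a) and (12), this gives
$$\mathbb P(y\in K_E)\ge(1-h^{1+\eta})^{|\mathcal U|}\,2^{-|E|-1}\ge e^{-n^{1-c'}}$$
for some $c'>0$. After decreasing $c'$, there are at most $e^{n^{1-c'}}$ sets $E$.

Gaussian concentration gives $\mathbb P(y\in K)\,\mathbb P(\mathrm{dist}(y,K)\ge r)\le e^{-r^2/4}$. So whp every $K_E$ contains a point $y'$ with $|y'-y|\le3n^{(1-c')/2}$. Since $A$ annihilates affine functions,
$$(1+o(1))\mathcal E=\langle y',Af(X)\rangle=\int\langle y',\mathbf v_u\rangle\,d\mu\le(1+\eta)\tau\,|\mu|\{\pi u\notin E\}+4N\sqrt{\kappa\mathcal E}.$$
The last term is $o(\mathcal E)$. Divide by $\tau$. ∎

Take $E=\emptyset$ and recall that $S$ contains the Poisson sample whp. This completes the proof of Theorem 2. ∎

## D Proof of Theorem 3

By Theorem 2, whp $f=\hat f_S$ interpolates the Poisson sample and has mass at most $(1+o(1))N$. We show that $f-\bar s\to0$ in measure, where $\bar s$ is the cell spline of the Poisson sample. This suffices by Lemma A.4(b), because whp the cell of a uniform point contains the same data in both samples.

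Fix $\gamma\le1$, a large $L$, and a small $\zeta\le\gamma$. We will let $n\to\infty$, then $\zeta\to0$, and then $L\to\infty$.

**Step 1: resampling the free points.** Color each data point red or blue by a fair coin. Call $(x,y)$ *free* for a labeled set in the cell $\Omega\ni x$, with inputs $Y$ and spline $s_\Omega$, if
$$|y-s_\Omega(x)|\le\zeta\qquad\text{and}\qquad q(x,Y)\le Lh^{-3}.$$
Adding such a point changes $s_\Omega$ by a function of energy at most $L\zeta^2h^{-3}$.

Given the centers, run the following process independently in each cell for $t\in[0,1]$.

- Red points never change.
- Blue points are born with intensity $\frac{\bar n}2\,\mathbf 1\{(x,y)\text{ is free}\}\,dx\,\varphi(y)dy\,dt$.
- Each blue point has a rate-one Poisson clock. When the clock rings, the point is deleted if it is free for the remaining points.

Points outside all cells stay fixed. A birth and the deletion that reverses it are subject to the same condition. So by the Mecke formula, the process is reversible with respect to the law of the colored Poisson sample.

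Run it in stationarity, and write $\mathcal S_t$ for its state. Couple it so that the *final* state $\mathcal S_1$ is our Poisson sample. Then $(\mathcal S_0,\mathcal S_1)$ is a cellwise coupling. Let $\mathcal F_0$ be generated by the centers and the colored initial state.

The birth locations are dominated by a Poisson process of intensity $\zeta n\,dx$. By stationarity, the expected number of jumps is at most $2\zeta n$.

For a stationary reversible chain $(Y_j)$ and a square-integrable map $\Phi$ into a Hilbert space, the Markov type inequality of Ball (1992) states that
$$\mathbb E\|\Phi(Y_m)-\Phi(Y_0)\|^2\le m\,\mathbb E\|\Phi(Y_1)-\Phi(Y_0)\|^2.$$
Apply it in each cell, on a time grid whose mesh tends to zero. The right side then tends to the expected sum of the squared jumps. Thus for every $t\in[0,1]$,
$$\mathbb E\sum_\Omega\|s_\Omega^1-s_\Omega^t\|^2\le\eta\,\mathcal E,\qquad\text{where }\eta=2L\zeta^3/\bar Q.\tag{14}$$
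We take $\zeta$ small enough that $\eta<1/3$.

**Step 2: the initial state locates the neurons.** Define the $\mathcal F_0$-measurable set
$$\mathcal P=\{u\in\mathcal U:\ |\Gamma^0(u)|\ge(1-3\eta)\tau\}.$$
By Lemma C.2(b), $|\mathcal P|\le nh^{-6\eta}$ whp. We claim that whp
$$|\mu|\{u:\pi u\notin\mathcal P\}=o(N).\tag{15}$$

Since $\|\mu\|\le(1+o(1))N$, Lemma C.3 shows that any $n^{1-c}$ points of $\mathcal U$ receive mass $o(N)$ under $\pi$. By Lemma C.2(b), this applies to $\{|\Gamma^1|>(1+\eta')\tau\}$ for every fixed $\eta'>0$.

Gaussian tail bounds and (12) show that whp $|\Gamma^1|\le C\tau$ and $|\Gamma^1-\Gamma^1\circ\pi|=o(\tau)$ on $\mathcal V$. Interpolation gives $\int\Gamma^1d\mu=(1+o(1))N\tau$. Since $\eta'$ is arbitrary, it follows that
$$\int\min\big(|\Gamma^1(\pi u)|,\tau\big)\,d|\mu|\ge(1-o(1))N\tau .$$
So all but $o(N)$ of the mass has $|\Gamma^1(\pi u)|\ge(1-\eta/2)\tau$.

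Next use the identity $\|2a-b\|^2=2\|a\|^2-\|b\|^2+2\|a-b\|^2$. Together with (14) and the negligible energy of the inactive cells, it gives
$$\mathbb E\sum_\Omega\|2\alpha_\Omega^1-\alpha_\Omega^0\|_*^2\le(1+2\eta+o(1))\,\mathcal E.$$
Apply Lemma C.2(b) with $a=V=1+2\eta$. At most $nh^{2\eta-o(1)}$ points of $\mathcal U$ have $|2\Gamma^1-\Gamma^0|\ge(1+2\eta)\tau$, so these also receive mass $o(N)$. On the remaining mass,
$$|\Gamma^0|\ge2|\Gamma^1|-|2\Gamma^1-\Gamma^0|\ge(1-3\eta)\tau$$
at the point $\pi u$. This proves (15).

**Step 3: a short description of the network.** Let $\mathcal G$ be the set of points that are $L$-covered by the red inputs of their own cell. For $x\in\mathcal G$ define
$$p(x)=\sum_jc_j(x)y_j,\qquad r_u(x)=\omega_x(\phi_u).$$
These objects are $\mathcal F_0$-measurable. Since $f$ fits the red points, on $\mathcal G$ we have
$$f=p+\int r_u\,d\mu+O(1/n),\qquad |r_u|\le CLh\,\mathbf 1_{\Sigma_u(Lh)}.\tag{16}$$
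Also $|r_u-r_{\pi u}|\le C\epsilon_nh\,\mathbf 1_{\Sigma_u(2Lh)}$.

Let $\mathcal D$ consist of the functions $r_u$ and $(r_u-r_{\pi u})/\epsilon_n$ for $u\in\mathcal V$. By (15), the integral in (16) is the sum of two parts:

- a combination of $\{r_u:u\in\mathcal P\}$ of mass at most $2N$;
- a combination of elements of $\mathcal D$ of mass at most $\eta N$.

Consider the Hilbert seminorm
$$\|g\|_\circ^2=\int_{\mathcal G}g^2\,dx+\frac1{\zeta n}\sum_{\text{births at }x\in\mathcal G}g(x)^2.$$
By (5) and the Poisson domination of the births, whp every element of $\mathcal D$ has $\|\cdot\|_\circ^2\le C_Lh^3$.

We use Maurey's sampling argument (see Carl, 1985). It approximates a combination of mass at most $M$, with atoms of norm at most $R$, to within $MR/\sqrt k$. The approximant is $M/k$ times a sum of at most $k$ signed atoms. Use $k=\lceil n/(\zeta\log n)\rceil$ atoms for the first part and $\lceil\eta k\rceil$ atoms for the second, and add $p$. Since $N^2h^3\le Cn/\log n$, the resulting function $v$ satisfies
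$$\|f-v\|_\circ^2\le C_L\zeta.\tag{17}$$

The family $\mathcal N$ of all functions of this form is $\mathcal F_0$-measurable. Counting multisets, whp
$$\log|\mathcal N|\le k\log\big(e(1+2|\mathcal P|/k)\big)+C\eta k\log n\le C'\eta k\log n\le C_L\zeta^2n.\tag{18}$$

**Step 4: the births act as a test set.** Reveal each point's clock when it is born. Call a birth *lasting* if its clock does not ring during the next unit of time. This happens independently with probability $1/e$. Lasting points belong to $\mathcal S_1$, so $f$ fits them.

For $v\in\mathcal N$, let $M_v$ count the lasting births $(x,y)$ with $x\in\mathcal G$ and $|v(x)-y|>\gamma$. Let $B_v$ be the integral of their intensity over $[0,1]$. The exponential supermartingale of a counting process gives
$$\mathbb E\big[\exp\big((1-e^{-1})B_v-M_v\big)\mid\mathcal F_0\big]\le1.$$
So whp, for all $v\in\mathcal N$ at once,
$$B_v\le2\big(M_v+\log|\mathcal N|+\log n\big).$$
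For the function $v$ in (17) we have $M_v\le C_L\zeta^2n/\gamma^2$. By (18), also $B_v\le C_L\zeta^2n/\gamma^2$.

Let $\mathcal R_t$ be the set of $x\in\mathcal G$ with $|\bar s^t(x)|\le L$ and $q(x,Y)\le Lh^{-3}$, where $Y$ is the set of inputs in the cell of $x$ at time $t$. At such a point, every label within $\zeta$ of $\bar s^t(x)$ is free. Therefore
$$B_v\ge c_L\zeta n\int_0^1\mathrm{vol}\{x\in\mathcal R_t:\ |v-\bar s^t|>2\gamma\}\,dt.$$
Comparing the two bounds on $B_v$, the integral is at most $C_L\zeta/\gamma^2$ whp.

**Step 5: conclusion.** The function $s_\Omega^1-s_\Omega^t$ vanishes on the red inputs of $\Omega$. So (8) and (14) give
$$\mathbb E\int_{\mathcal G}(\bar s^1-\bar s^t)^2\,dx\le C_L\zeta^3.$$
Write $f-\bar s^1=(f-v)+(v-\bar s^t)+(\bar s^t-\bar s^1)$ and average over $t$. Using (17), Step 4 and stationarity,
$$\mathbb E\,\mathrm{vol}\{|f-\bar s^1|>4\gamma\}\le\mathbb E\,\mathrm{vol}(\mathcal R_0^c)+C_L\zeta/\gamma^2+o(1).$$
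The first term does not depend on $\zeta$. It tends to zero as $n\to\infty$ and then $L\to\infty$. Indeed, Lemma A.3 controls $\mathcal G^c$, Lemma A.1 makes $h^3q$ tight, and Lemma A.4 with Theorem 1 makes $\bar s(x)$ tight. Taking the limits in the stated order proves the theorem. ∎

## E Proof of Theorem 4

The following lemma supplies the missing uniform integrability.

**Lemma E.1.** *Let $\delta_0$ be small. With probability at least $1-C\delta_0-o(1)$, every network $f$ of mass at most $2N$ that interpolates $S$ satisfies $\sup|f|\le Cn^{2/3}\log n$ and*
$$\mathrm{vol}\big\{|f|>6\,\delta^{-1+1/(5d)}\big\}\le C\delta\log(1/\delta)\qquad\text{for all dyadic }\delta\in[n^{-3/4},\delta_0].$$

*Proof of Theorem 4.* Take $\delta_0$ dyadic and sum the bounds over $\delta$. The integral of $|f|$ over $\{|f|>6\delta_0^{-1+1/(5d)}\}$ is then at most
$$C\delta_0^{1/(5d)}\log(1/\delta_0)+Cn^{-1/12}\log^2n .$$
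Theorems 1 and 3 give the claim for bounded continuous $\psi$. The displayed estimate and $\mathbb E\sqrt W<\infty$ extend it to $\psi$ of linear growth. Finally, for $\psi(z)=\mathbb E|z-\epsilon|$ the limit is $\sqrt{2/\pi}\,\sigma\,\mathbb E\sqrt{1+W}=\Lambda_d\,\mathcal L_1(f^*)$. ∎

*Proof of Lemma E.1.* Call the first half of $S$ red and the second half blue. Whp every point is $(\log n)$-covered by red inputs. The bound on $\sup|f|$ then follows as in (16), since $Nh\le Cn^{2/3}$.

Fix $\delta$ and put
$$L=\log(1/\delta),\quad T=\delta^{-1+1/(5d)},\quad K=\delta^{-2/3},\quad\varepsilon=\delta^{1/(4d)},\quad k=\lceil\delta n/\log n\rceil.$$
Let $m$ be the sum of $\mathrm{vol}$ and the blue empirical measure. Define $p$ and $r_u$ as in (16) on the set that is $L$-covered by red inputs, and as zero elsewhere. Write $g=\int r_u\,d\mu$ and $\Sigma_u=\Sigma_u(2Lh)$.

The uncovered points, the points with $|p|>L$, and the blue points with $|y|>L$ have expected $m$-measure at most $\delta^2$. By Markov's inequality, with probability $1-C\delta_0$ they have measure at most $\delta$ for every dyadic $\delta$ in the range.

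We now approximate $g$ by an element of a small class. For each dyadic $\rho\in[h,1]$, fix a partition of $U$ into $O(\rho^{-d-1})$ pieces of diameter at most $\rho$, such that every ball of radius $\rho$ meets boundedly many pieces. Call a piece *heavy* if its $|\mu|$-mass is at least $2NK\rho^{3/2}$. There are at most $\rho^{-3/2}/K$ heavy pieces at scale $\rho$, and none unless $\rho\le K^{-2/3}$. Let $\mu_1$ be the restriction of $\mu$ to their union, and let $\mu_2=\mu-\mu_1$.

*The light part.* Let $\nu(x)=|\mu_2|\{u:x\in\Sigma_u\}/(Nh)$. Every ball of radius $\rho\ge h$ has $|\mu_2|$-mass at most $CNK\rho^{3/2}$. Expand the square and use (5), in the manner of Córdoba (1977):
$$\int\nu^2\,dm\le C\sum_\rho L^2K\rho^{1/2}\le CL^2K.$$
So $\nu\le CL\delta^{-5/6}$ outside a set of $m$-measure $\delta$.

Approximate $\int r_u\,d\mu_2$ by Maurey sampling with $k$ atoms. At a point where this bound on $\nu$ holds, the variance is at most $CL^3\delta^{-11/6}$. Each summand is at most $CLNh/k\le CL\delta^{-2/3}$, because $\delta\ge n^{-3/4}$. By Bernstein's inequality, the error at that point exceeds $T$ with probability at most $\delta$. Hence some sample has error at most $T$ outside a set of $m$-measure $C\delta$.

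*The heavy part.* Take a heavy piece at scale $\rho$, with a fixed reference point $(w_0,b_0)$. Partition the sphere into fixed patches of diameter at most $D=\varepsilon h/\rho$ and measure at least $cD^d$. For small $\delta$ we have $Lh\le D\le1$.

Let $(w,b)$ lie in the piece. On the $Lh$-neighborhood of a patch,
$$w\cdot x-b=w_0\cdot x-b'+O(\varepsilon h)$$
for some $b'\in\varepsilon h\mathbb Z$ with $|b'-b_0|\le3\rho$. Thus $r_u=\tilde r_u+e_u$, where $|e_u|\le C\varepsilon h\mathbf 1_{\Sigma_u}$ and $\tilde r_u$ lies in the span of the functions $\mathbf 1_{\rm patch}\,r_{(w_0,b')}$.

There are $O(1/D)$ values of $b'$, and each of their slabs meets $O(D^{1-d})$ patches. So this span has dimension at most $C\rho^d\varepsilon^{-d}n$. The sum of these spans over all heavy pieces has dimension at most
$$CK^{-1}\varepsilon^{-d}n\sum_{\rho\le K^{-2/3}}\rho^{d-3/2}\le C\delta^{13/12}n\le\delta n.$$

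Assign each neuron of $\mu_1$ to one heavy piece containing it. Since $\int e_u^2\,dm\le CL\varepsilon^2h^3$, sampling $k$ atoms approximates $\int e_u\,d\mu_1$ with squared $L_2(m)$ error at most $CL\varepsilon^2/\delta$. By Chebyshev's inequality, this error is at most $T$ outside a set of $m$-measure $\delta$.

*Counting.* There are at most $Ch^{-3/2}/K\le k$ heavy pieces in total. So there are at most $e^{C\delta n}$ choices of heavy pieces and sampled atoms.

We have shown that, outside a set of $m$-measure $C\delta$, the function $g$ is within $2T$ of some $v$ in a union of $e^{C\delta n}$ affine spaces of dimension at most $\delta n$. This union is determined by the red inputs. On $n$ points, the sets $\{|v|>3T\}$ realize at most $e^{C\delta n\log(1/\delta)}$ patterns.

At all but a $C\delta$ fraction of the blue points, $|g|\le2L+1\le T$, and hence $|v|\le3T$. The relative VC inequality gives
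$$\mathrm{vol}\{|v|>3T\}\le C\delta\log(1/\delta),$$
simultaneously for all such $v$, with probability at least $1-e^{-\delta n}$. Outside this set and the earlier exceptional sets, $|f|\le5T+L+1\le6T$. A union bound over dyadic $\delta$ completes the proof. ∎
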